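# Sharp Error Accumulation Laws for Coupled Learners with Modulated Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical learning system, one level may set the learning rates of another. The order of the timescales is then decided by a feedback loop and can change at every step. We determine how far gradient errors of size $\varepsilon$ can accumulate among $N$ cooperating learners when nothing is assumed about their relative rates.

We prove four theorems. The *Non-Accumulation Theorem* gives an explicit bound, uniform in time and over all rate schedules, for every smooth strongly convex objective. The *Exponential Law* shows that the worst-case amplification is $\exp(\Theta(N))$ for every condition number $\kappa>1$. For a fixed number of scalar learners on a quadratic objective, it has exact order $\kappa^{N-2}$. The *Doubly Exponential Law* shows that without strong convexity the accumulated loss scales as $\varepsilon^{\Theta(2^{-N})}$. The *Safe Regimes Theorem* identifies designs that avoid this growth.

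The upper bounds come from a Lyapunov function that is a maximum over coalitions of learners. The lower bounds come from a ratchet driven by changes of learning rate.

## 1. Introduction

### 1.1. Context and Motivation

Bychkov [1] considers a swarm in which Hebbian plasticity, multi-agent reinforcement learning and meta-learning run together. He asks whether the errors that these levels pass to one another can build up. In his architecture the coordination level sends each agent a signal that multiplies its learning rate, and this signal depends on what the agents have learned.

The estimates in [1] bound the perturbation created in one update cycle, and they grow as $\sqrt N$. Non-accumulation is then inferred because the estimates do not depend on time. That argument leaves the combined effect of many cycles uncontrolled.

### 1.2. The Problem of Rate Modulation

Suppose that all learners descend a common objective with small gradient errors. A learner whose gradient is smaller than its error can move uphill. If the rates are comparable, the progress of the other learners compensates.

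Modulation removes this protection. The loop may accelerate exactly those learners that are currently misled. Their moves change the other gradients, so that different learners become misled in turn. We ask whether this process stops, and at what height.

### 1.3. Existing Results and Their Limitations

Available guarantees use at least one of the following:

(a) a fixed order of timescales, or comparable rates;

(b) contraction in a weighted maximum norm;

(c) linear dynamics.

The first is what modulation destroys. The second fails even for well-conditioned quadratic objectives. Under the third, the explicit bound of [11] has order $\exp(O(N^2))$.

**The gap.** We know of no time-uniform bound for general convex objectives under unrestricted rates, and of no matching lower bound even in the linear case.

### 1.4. Contributions

1. **Theorem 1** proves non-accumulation under arbitrary modulation. It implies almost sure convergence when each learner separately satisfies the Robbins–Monro conditions.
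2. **Theorem 2** finds the exponential order of the amplification for all $N\ge3$ and $\kappa>1$. For large $\kappa$, the growth factor per learner is $\kappa^{1-o(1)}$.
3. **Theorem 3** finds the Hölder exponent for convex objectives to within a factor of four.
4. **Theorem 4** treats mean-field coupling, bounded modulation and constant rates.

## 2. Related Work

### 2.1. Multi-Timescale and Asynchronous Stochastic Approximation

Multi-timescale theory [2, 3] fixes the order of the rates. The asynchronous theory of Borkar [4], extended by Yu, Wan and Sutton [5], requires components to be updated comparably often. Tsitsiklis [6] allows arbitrary rates for maximum-norm contractions, following the line begun by Chazan and Miranker [7]. We allow arbitrary rates under convexity instead.

### 2.2. Unrestricted Products of Projections

For scalar learners on a quadratic objective, an inexact update is a relaxed projection onto a hyperplane. Aharoni, Duchet and Wajnryb [8] and Meshulam [9] proved boundedness for such products taken in any order. Building on Güntürk and Thao [10], Bauschke and Tung [11] give a recursion for the bound. For $N$ subspaces with regularity constant $\kappa_*$, it yields roughly $\kappa_*^{N(N-1)}$.

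These are the closest earlier results. We treat nonlinear gradients, obtain a single exponential in $N$, and prove it necessary.

### 2.3. Inexact Descent and Perturbed Games

Bolte, Le, Moulines and Pauwels [12] bound the effect of gradient errors under a common step size. Balcan, Blum and Mansour [13] show that small perturbations can compound in finite potential games; see also [14]. Our amplification is a continuous analogue of their price of uncertainty.

Geometrically, our Lyapunov function flattens level sets wherever a direction of motion is uncertain. A related idea appears in Craciun's toric differential inclusions [15]. We obtain the flattening from an explicit formula involving partial minima.

## 3. Formal Framework

### 3.1. System Model

Learner $i\in[N]$ controls $w_i\in\mathbb R^{d_i}$. It may be a synapse, an agent or a whole level. It is *scalar* if $d_i=1$. The team minimizes $F(w)$, where $w=(w_1,\dots,w_N)$. All norms are Euclidean.

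### 3.2. Contract System

Fix $a\in(0,1]$ and $\varepsilon>0$, and let $L$ be the smoothness constant of $F$. Every transition must satisfy one of two contracts.

**Contract C1 (Aligned Step).** For all $i$,
$$w_i(t+1)=w_i(t)-\eta_i(t)B_i(t)\big(\nabla_iF(w(t))+e_i(t)\big),\tag{1}$$
where $0\le\eta_i(t)\le a/(2L)$ and $\|e_i(t)\|\le\varepsilon$. The matrices satisfy $\|B_i(t)\|\le1$ and $\langle B_i(t)u,u\rangle\ge a\|u\|^2$ for all $u$.

**Contract C2 (Inner-Loop Adaptation).** A set $T$ of learners moves to any point at which $\|\nabla_iF\|\le\varepsilon$ for all $i\in T$. The others stay fixed.

Rates, matrices and errors may depend on anything. The matrices allow different learning mechanisms, and clamping a step amounts to lowering its rate. A trajectory is *plain* if it uses only C1, with $a=1$ and $B_i=I$.

**Definition 1 (Accumulation).** The accumulation of a trajectory is
$$\operatorname{Acc}=\sup_{s\le t}\big[F(w(t))-F(w(s))\big].$$

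### 3.3. Assumptions

**Assumption A1 (Smooth Convexity).** $F$ is convex and $\nabla F$ is $L$-Lipschitz.

**Assumption A2 (Strong Convexity).** $F$ is $\mu$-strongly convex, with $0<\mu<L$. We put
$$\kappa=L/\mu,\qquad \chi=(\kappa-1)^2/\kappa .$$

Write $D_F(w,v)=F(w)-F(v)-\langle\nabla F(v),w-v\rangle$. For a differentiable convex function, each of the two inequalities
$$\frac1{2L}\|\nabla F(w)-\nabla F(v)\|^2\le D_F(w,v)\le\frac L2\|w-v\|^2,\tag{2}$$
required for all $w,v$, is equivalent to $L$-smoothness [16, Theorem 2.1.5].

**Definition 2 (Coupling Constant).** Let $\ell$ be the least nonnegative number such that, for every $i$,
$$\|\nabla_iF(w)-\nabla_iF(v)\|^2\le2\ell D_F(w,v)\quad\text{whenever }w_i=v_i.$$

**Definition 3 (Coalition Minimum).** For $S\subseteq[N]$, let $F_S(w)$ be the minimum of $F$ over points that agree with $w$ outside $S$. Let $w^S$ attain it. We use this notation only for coercive $F$, and write $S+i$ for $S\cup\{i\}$.

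## 4. Main Results

Lemmas 1–2 supply the upper bounds and Lemmas 3–5 the lower bounds.

### 4.1. Auxiliary Lemmas

**Lemma 1 (Coalition Minima).** Let $F$ be coercive and satisfy A1. Then $F_S$ is convex and $L$-smooth, and
$$\nabla F_S(w)=\nabla F(w^S),\qquad F(w)-F_S(w)=D_F(w,w^S).$$
Moreover $\ell\le L$, and under A2 we have $\ell\le\mu\chi$.

*Proof.* Partial minimization preserves convexity, and
$$F_S(w+u)\le F(w^S+u)\le F_S(w)+\langle\nabla F(w^S),u\rangle+\tfrac L2\|u\|^2 .$$
This identifies the gradient and proves smoothness. The second identity holds because $w-w^S$ is supported on $S$, where $\nabla F(w^S)$ vanishes. Inequality (2) gives $\ell\le L$.

Under A2, the function $G=F-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. If $w_i=v_i$, then $z=\nabla_iF(w)-\nabla_iF(v)$ equals $\nabla_iG(w)-\nabla_iG(v)$. Therefore
$$D_F(w,v)=\tfrac\mu2\|w-v\|^2+D_G(w,v)\ge\frac{\mu\|z\|^2}{2(L-\mu)^2}+\frac{\|z\|^2}{2(L-\mu)}=\frac{\|z\|^2}{2\mu\chi}.\qquad\square$$

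The next lemma gives each coalition an allowance $c_S$. If $S$ attains the maximum below, moves by its members leave its term unchanged. Every outsider then has a gradient large enough to overcome its error.

**Lemma 2 (Coalition Lyapunov Function).** Let $F$ be coercive and satisfy A1. Let $c_S\ge0$, with $c_\emptyset=0$, and let $\ell_{S,i}\ge0$. Suppose that for all $S$, all $i\notin S$ and all points $w$ of a trajectory:

- **(H1)** $\|\nabla_iF(w)-\nabla_iF_S(w)\|^2\le2\ell_{S,i}\,(F(w)-F_S(w))$;
- **(H2)** if $F_S(w)-F_{S+i}(w)\ge c_{S+i}-c_S$, then $a^2\|\nabla_iF_S(w)\|^2\ge8\ell_{S,i}c_S+4\varepsilon^2$.

Then
$$\Psi(w)=\max_{S\subseteq[N]}\big(F_S(w)+c_S\big)$$
is nonincreasing along the trajectory, and $\operatorname{Acc}\le\max_Sc_S$.

*Proof.* Consider a transition $w\to w'$, and let $S$ attain the maximum at $w'$. Put
$$p=\nabla F_S(w),\qquad p'=\nabla F_S(w'),\qquad x_i=\|p'_i\|.$$
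Comparing $S$ with $S+i$ and using (H2), we get
$$a^2x_i^2/4\ge2\ell_{S,i}c_S+\varepsilon^2\qquad(i\notin S).\tag{3}$$

**Step 1: Contract C1.** Let $z=\nabla F(w)-p$ and $E=F(w)-F_S(w)$. By (2) applied to $F_S$,
$$F_S(w')-F_S(w)\le\sum_{i\notin S}\Big[\langle p_i',w_i'-w_i\rangle-\frac{\|p_i-p_i'\|^2}{2L}\Big].$$
Substitute $\nabla_iF(w)=p_i'+(p_i-p_i')+z_i$ into (1). The $i$th bracket is then at most
$$\eta_i\big(-ax_i^2+x_i\|z_i\|+x_i\varepsilon\big)+\eta_ix_i\|p_i-p_i'\|-\frac{\|p_i-p_i'\|^2}{2L}.$$
The last two terms sum to at most $L\eta_i^2x_i^2/2\le\eta_iax_i^2/4$. Apply $xy\le ax^2/4+y^2/a$ twice, followed by (3). The bracket is at most
$$\frac{\eta_i}{a}\Big(\|z_i\|^2+\varepsilon^2-\frac{a^2x_i^2}4\Big)\le\frac{\eta_i}{a}\big(\|z_i\|^2-2\ell_{S,i}c_S\big).$$

If $E\le c_S$, this is nonpositive by (H1). If $E>c_S$, then (H1) bounds it by $\|z_i\|^2(1-c_S/E)/(2L)$. These bounds sum to at most $E-c_S$, because $\|z\|^2\le2LE$ by (2). In both cases
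$$\Psi(w')=F_S(w')+c_S\le\max\{F_S(w)+c_S,\;F(w)\}\le\Psi(w).$$

**Step 2: Contract C2.** Comparing $S$ with $\emptyset$ gives $F(w')-F_S(w')\le c_S$. By (H1) and (3), every $i\notin S$ satisfies
$$\|\nabla_iF(w')\|\ge x_i-\sqrt{2\ell_{S,i}c_S}>\varepsilon.$$
Thus all learners that moved belong to $S$, and $\Psi(w')=F_S(w)+c_S\le\Psi(w)$.

The bound on $\operatorname{Acc}$ follows from $F\le\Psi\le F+\max_Sc_S$. $\square$

For the lower bounds, take scalar learners and linearly independent vectors $r_1,\dots,r_N$. Set
$$v=\sum_kw_kr_k,\qquad F=\tfrac12\|v\|^2,\qquad V_k=\operatorname{span}(r_1,\dots,r_k).$$
A plain step of learner $k$ is
$$v\mapsto v-\eta(\langle r_k,v\rangle+e)r_k.$$
Steps of the first $k$ learners depend only on the orthogonal projection of $v$ onto $V_k$, and change only that component.

Call $x\in V_k$ *$k$-attainable* if, from every state, these learners can bring the $V_k$-component arbitrarily close to $x$ in finitely many plain steps. The vector $0$ is $0$-attainable.

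**Lemma 3 (Ratchet).** Write $r_k=u+\theta q$, where $u\in V_{k-1}$, $\theta>0$, and $q$ is a unit vector orthogonal to $V_{k-1}$.

(a) If $x,x'$ are $(k-1)$-attainable and $|e|\le\varepsilon$, then
$$x'-\theta^{-1}(\langle u,x\rangle+e)\,q$$
is $k$-attainable.

(b) If $x$ is $k$-attainable, so is $-x$. So is the projection of $x$ onto $\{r_i:i\in S\}^\perp$, for any $S\subseteq[k]$.

Only the rates $0$ and $\eta$ are needed, for any fixed $\eta\in(0,1/(2L)]$.

*Proof.* (a) Alternate two operations. The first $k-1$ learners bring their component within $\delta$ of $x$, which leaves $\tau=\langle q,v\rangle$ unchanged. Learner $k$ then takes one step with error $e$. With $\tau^*=-(\langle u,x\rangle+e)/\theta$, this step gives
$$\tau\mapsto(1-\eta\theta^2)\tau+\eta\theta^2(\tau^*+\zeta),\qquad|\zeta|\le\|u\|\delta/\theta.\tag{4}$$
Since $0<\eta\theta^2\le1/2$, repetition with small $\delta$ brings $\tau$ as close to $\tau^*$ as desired. Finally, the first $k-1$ learners move their component close to $x'$.

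(b) The dynamics is symmetric under a change of sign. Error-free descent by $S$ converges to the stated projection. $\square$

In particular, $0$ is always attainable, and attainable vectors remain attainable when $k$ increases.

**Lemma 4 (Layered Amplifier).** Let $n$ be a power of two, $m\ge1$ and $0<b<1$. There is a quadratic with $mn$ scalar learners and Hessian spectrum in $[(1-b)^2,(1+b)^2]$ that has an attainable state with
$$F=\tfrac12\,n\,(b^2n)^{m-1}\varepsilon^2 .$$

*Proof.* Let $U$ be the normalized Sylvester–Hadamard matrix, which is orthogonal with entries $\pm n^{-1/2}$. Take orthonormal vectors $q^j_k$, for $j\le m$ and $k\le n$, ordered first by $j$. Define
$$r^1_k=q^1_k,\qquad r^j_k=q^j_k+b\sum_lU_{lk}q^{j-1}_l\quad(j\ge2).$$
The matrix with these columns differs from the identity by at most $b$ in norm. This gives the spectral bound.

Put $h_j=(b\sqrt n)^{j-1}\varepsilon$. We claim that every sign pattern $h_j\sum_k\pm q_k^j$ is attainable. Add its terms one at a time by Lemma 3(a), taking $x'$ to be the partial sum. For $j=1$, use $e=\pm\varepsilon$. For $j>1$, use $e=0$ and let $x$ be the pattern in layer $j-1$ that matches or opposes the signs of column $k$ of $U$. Then $\langle u,x\rangle=\pm b\sqrt n\,h_{j-1}$, as required. $\square$

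The second amplifier gains a factor of order $\kappa$ from almost every learner. Take orthonormal vectors $q_k^j$ in the same order, now with any $n\ge3$. Let
$$y^1=q^1_2,\qquad y^j=(q_2^j+q_n^{j-1})/\sqrt2\quad(j\ge2).$$
For parameters $\theta_k\in(0,1]$, define
$$r_1^j=\theta_1q_1^j,\qquad r_2^j=q_1^j+y^j,\qquad r_k^j=r_2^j+\theta_k(q_1^j+q_k^j)\quad(3\le k\le n).\tag{5}$$
This system is triangular in the basis $q$. For $k\ge3$, the vector $u$ of Lemma 3 is $u_k^j=(1+\theta_k)q_1^j+y^j$.

**Lemma 5 (Cluster Amplifier).**

(a) Let $k\ge3$. Suppose the learners preceding $(j,k)$ can attain a vector $x$, and put $h=\langle u_k^j,x\rangle/\theta_k$. Then the learners up to $(j,k)$ can attain $hq_k^j$ and $\frac h3(y^j+q_k^j)$.

(b) If all $\theta_k$ equal $\theta$, the Hessian spectrum lies in $[\theta^2/(12n),\,12n]$. Some attainable state then satisfies
$$\|v\|\ge(\varepsilon/\theta)(3\theta)^{-m(n-2)}.$$

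*Proof.* (a) We omit the index $j$. Lemma 3 gives $hq_k$. The vectors $q_1,y,q_k$ are orthonormal, and $r_2,r_k$ span the same plane as $q_1+y$ and $q_1+q_k$. Projecting $hq_k$ onto the orthogonal complement of this plane gives $\frac h3(-q_1+y+q_k)$. Projecting next onto $r_1^\perp$ removes $q_1$.

(b) Within one group, the coefficients of $v$ on $q_1,y,q_3,\dots,q_n$ are
$$\alpha=\theta w_1+s+\sum_{k\ge3}\beta_k,\qquad s=\sum_{k\ge2}w_k,\qquad\beta_k=\theta w_k.$$
This linear map has squared Frobenius norm at most $6n$. Its inverse is
$$w_k=\beta_k/\theta,\qquad w_2=s-\sum_k\beta_k/\theta,\qquad w_1=\Big(\alpha-s-\sum_k\beta_k\Big)/\theta,$$
which has squared operator norm at most $3n/\theta^2$. The unit vectors $q_1^j,y^j,q_3^j,\dots,q_n^j$ are mutually orthogonal except for the disjoint pairs $(q_n^{j-1},y^j)$. Their Gram matrix therefore has spectrum in $[1/4,2]$. The spectral bound follows.

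The vector $(\varepsilon/\theta)q_1^1$ is attainable, and its inner product with $u_3^1$ is at least $\varepsilon/\theta$. Also,
$$\big\langle u_{k+1}^j,\tfrac h3(y^j+q_k^j)\big\rangle=h/3,\qquad\langle u_3^{j+1},hq_n^j\rangle=h/\sqrt2 .$$
Thus each of the $m(n-2)$ applications of (a) multiplies the amplitude by at least $1/(3\theta)$. $\square$

### 4.2. Theorem 1: Non-Accumulation Under Arbitrary Modulation

**Theorem 1 (Non-Accumulation).** Under A1–A2, every trajectory satisfying the contracts obeys
$$\operatorname{Acc}\le\frac{2\varepsilon^2}{a^2\mu}\sum_{k=0}^{N-1}\Big(1+\frac{4\ell}{a^2\mu}\Big)^k,\tag{6}$$
and $\ell/\mu\le\chi$. The bound is independent of the horizon, the rates, the initial state and the dimensions $d_i$.

*Proof.* By Lemma 1, (H1) holds with $\ell_{S,i}=\ell$. Strong convexity in the variables $S+i$, applied at $w^S$, gives
$$F_S(w)-F_{S+i}(w)\le\|\nabla_iF_S(w)\|^2/(2\mu).$$
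Hence (H2) holds with $c_S=c_{|S|}$, where
$$c_0=0,\qquad c_{k+1}=c_k+\frac{4\ell c_k+2\varepsilon^2}{a^2\mu}.$$
The right side of (6) is $c_N$, so Lemma 2 applies. $\square$

**Corollary 1.1 (Recovery).** Assume A1–A2, and let $w^*$ minimize $F$. Suppose only C1 is used and $\sum_t\eta_i(t)=\infty$ for every $i$. Then
$$\limsup_t\|w(t)-w^*\|\le C\limsup_t\max_i\|e_i(t)\|,$$
where $C$ depends only on $N,\mu,L,a$.

*Proof.* Take any $\varepsilon$ larger than the limit superior of the errors, and discard an initial segment. Write the bound (6), with $\ell$ replaced by $\mu\chi$, as $K\varepsilon^2$.

For any unit vector $u$, the same trajectory satisfies C1 for $F+\varepsilon\langle u,\cdot\rangle$, with errors at most $2\varepsilon$. Apply Theorem 1 to this objective and maximize over $u$. For $s\le t$ we obtain
$$\varepsilon\|w(t)-w(s)\|\le F(w(s))-F(w(t))+4K\varepsilon^2.$$
Choose $s$ with $F(w(s))\le\inf_tF(w(t))+\varepsilon^2$. All later iterates are then within $(4K+1)\varepsilon$ of $w(s)$.

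Put $g=\nabla F(w(s))$ and $K'=L(4K+1)+1$. For $t\ge s$,
$$\langle g_i,w_i(t+1)-w_i(t)\rangle\le-\eta_i(t)\|g_i\|\big(a\|g_i\|-K'\varepsilon\big).$$
The iterates are bounded and the rates have infinite sum, so $\|g_i\|\le K'\varepsilon/a$. Now use $\|w(s)-w^*\|\le\|g\|/\mu$. $\square$

**Corollary 1.2 (Convergence Without Timescale Conditions).** Assume A1–A2, and let
$$w_i(t+1)=w_i(t)-\eta_i(t)\big(B_i(t)\nabla_iF(w(t))+\xi_i(t+1)\big).$$
Here $B_i$ is as in C1, the rates are nonnegative and adapted, and the $\xi_i$ are martingale differences with bounded conditional variances. Suppose that almost surely, for every $i$,
$$\sum_t\eta_i(t)=\infty,\qquad\sum_t\eta_i(t)^2<\infty.$$
Then $w(t)\to w^*$ almost surely.

*Proof.* By martingale convergence, the tails $\zeta_i(t)=\sum_{u\ge t}\eta_i(u)\xi_i(u+1)$ exist and tend to zero almost surely. The sequence $w-\zeta$ eventually satisfies C1, with errors at most $L\|\zeta(t)\|$. Apply Corollary 1.1 to each sample path. $\square$

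### 4.3. Theorem 2: The Exponential Law

We next show that the exponential in (6) is unavoidable.

Let $\Gamma(N,\kappa)$ be the supremum of $\mu\operatorname{Acc}/\varepsilon^2$ over plain trajectories and all objectives satisfying A1–A2 with $L/\mu=\kappa$. Let $\Gamma_{\rm q}$ be the same supremum for quadratics with scalar learners. Both are nondecreasing in $N$. Uncoupled learners with constant errors give $\Gamma_{\rm q}\ge N/2$.

**Theorem 2 (Exponential Law).**

(i) There is an absolute constant $c>0$ such that, for all $N\ge3$ and $\kappa>1$,
$$cN(1+\chi)^{cN}\le\Gamma_{\rm q}(N,\kappa)\le\Gamma(N,\kappa)\le2N(1+4\chi)^{N-1}.$$

(ii) For each fixed $N\ge2$, $\ \Gamma_{\rm q}(N,\kappa)=\Theta(\kappa^{N-2})$ as $\kappa\to\infty$.

(iii) As $\kappa\to\infty$,
$$\log\kappa-2\log\log\kappa-O(1)\le\liminf_N\frac{\log\Gamma}{N}\le\limsup_N\frac{\log\Gamma}N\le\log\kappa+\log4 .$$

*Proof.*

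**Step 1: General upper bounds.** Theorem 1 gives the upper bounds in (i) and (iii), since $1+4\chi\le4\kappa$.

**Step 2: The quadratic upper bound.** Let $A$ be the Hessian and $A_S$ its principal submatrix on $S$. For $i\notin S$, put
$$s=\det A_{S+i}/\det A_S=A_{ii}-A_{iS}A_S^{-1}A_{Si}.$$
Cauchy–Schwarz in the $A_S$ inner product gives (H1) with $\ell_{S,i}=A_{ii}-s$. Also $F_S-F_{S+i}=|\nabla_iF_S|^2/(2s)$. Define
$$\delta_S=\frac{\prod_{j\in S}A_{jj}}{\det A_S}\ge1,\qquad c_S=2\varepsilon^2\,4^{|S|-1}\,\delta_S\sum_{j\in S}\frac1{A_{jj}}.$$
Since $\delta_{S+i}=\delta_SA_{ii}/s$, we have
$$c_{S+i}\ge(4A_{ii}/s)\,c_S+2\varepsilon^2/s.$$
This implies (H2) and shows that $c_{[N]}$ is the largest allowance.

If $\lambda\le L$ is the top eigenvalue of $A$, then $A_{jj}\le\lambda$ and $\det A\ge\lambda\mu^{N-1}$. Hence $\delta_{[N]}/A_{jj}\le\kappa^{N-2}/\mu$ for $N\ge2$. Lemma 2 gives $\Gamma_{\rm q}\le N4^N\kappa^{N-2}$.

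**Step 3: Lower bounds for large $\kappa$.** For $n\ge3$ and $\kappa\ge(12n)^2$, apply Lemma 5(b) with $\theta=12n/\sqrt\kappa$, starting at the minimizer. This gives
$$\Gamma_{\rm q}(N,\kappa)\ge\frac1{24n}\Big(\frac{\kappa}{(36n)^2}\Big)^{(n-2)\lfloor N/n\rfloor}\qquad(N\ge n).\tag{7}$$
Taking $n=N$ proves (ii) for $N\ge3$. The case $N=2$ follows from $\Gamma_{\rm q}\ge1$. Taking $n=\lceil\log\kappa\rceil$ and letting $N\to\infty$ proves (iii).

If $\kappa\ge108^4$, take $n=3$ and use $\lfloor N/3\rfloor\ge N/5$. Then
$$\Gamma_{\rm q}\ge\kappa^{N/10}/72\ge N\kappa^{N/20}/72.$$
Since $1+\chi\le\kappa$, this proves (i) in that range.

**Step 4: Lower bound for the remaining $\kappa$.** Put $b=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For any power of two $n\le N$, Lemma 4 gives
$$\Gamma_{\rm q}(N,\kappa)\ge\tfrac12(1-b)^2\,n\,(b^2n)^{m-1},\qquad m=\lfloor N/n\rfloor.\tag{8}$$
Choose the power of two $n\in[4/b^2,8/b^2)$. We have $2^m\ge m+1>N/n>Nb^2/8$. Thus (8) yields
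$$\Gamma_{\rm q}\ge\tfrac1{16}(1-b)^2N\,2^{Nb^2/8}.$$
If $n>N$, the same inequality follows from $\Gamma_{\rm q}\ge N/2$. For $\kappa<108^4$, both $1-b$ and $b^2/\chi$ are bounded below by positive absolute constants. This completes (i). $\square$

Part (ii) makes precise one difference between two and three learners. Two scalar learners on a quadratic amplify errors by at most an absolute constant. Three can amplify them by a factor of order $\kappa$.

### 4.4. Theorem 3: The Doubly Exponential Law

We now drop A2. Let $\Omega(N,\varepsilon)$ be the supremum of $\operatorname{Acc}$ over convex $1$-smooth objectives with a minimizer at $0$, and over plain trajectories in the unit ball with rates at most $1/4$.

**Theorem 3 (Doubly Exponential Law).** There is an absolute constant $c>0$ such that, for $N\ge3$ and $0<\varepsilon\le1$,
$$cN^{-3}\,\varepsilon^{\,8/2^{N}}\le\Omega(N,\varepsilon)\le600\,\varepsilon^{\,2/2^{N}}.$$

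*Proof.*

**Step 1: Upper bound.** Add to $F$ half the squared distance to the unit ball. This leaves the trajectory unchanged and makes $F$ coercive and $2$-smooth. Condition (H1) holds with $\ell_{S,i}=2$.

On the unit ball, $F-\min F\le1/2$. Hence every $w^S$ has norm at most $2$, and convexity gives
$$F_S(w)-F_{S+i}(w)\le\langle\nabla_iF(w^S),\,w_i-w_i^{S+i}\rangle\le3\|\nabla_iF_S(w)\|.$$
So (H2) holds with $c_S=c_{|S|}$, where
$$c_0=0,\qquad c_{k+1}=c_k+6\sqrt{4c_k+\varepsilon^2}.$$

We may assume $\varepsilon^{2^{1-N}}\le1/2$, since $\Omega\le1/2$ in any case. We have $c_1=6\varepsilon$. For $1\le k<N$, put $\beta=\varepsilon^{2^{-k}}\le1/2$. If $c_k\le600\beta^2$, then
$$c_{k+1}\le300\beta+6\sqrt{2401}\,\beta\le600\beta.$$
Induction and Lemma 2 give the upper bound.

**Step 2: Lower bound.** Use (5) with $m=1$, $n=N$ and $\theta_1=1$. Put
$$h_k=\tfrac13\varepsilon^{2^{2-k}}\quad(k\ge2),\qquad\theta_k=h_k\quad(k\ge3),$$
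so that $h_k=h_{k-1}/(3\theta_k)$. By Lemma 3(a), the first two learners can attain $(h_2/3)q_2$. Repeated use of Lemma 5(a) shows that $h_Nq_N$ is attainable. Run this procedure from $0$ with $\eta=1/(24N)$, and stop when $\|v\|$ first reaches $h_N/2$. Up to that time, $\|v\|\le1$.

We must also bound $w$. For $k\ge3$, the coordinate $v_k=\langle q_k,v\rangle=\theta_kw_k$ changes only when learner $k$ moves. This happens in two kinds of phase.

- In a ratchet phase, (4) moves $v_k$ toward a target in $\{0,\pm h_k\}$, up to an arbitrarily small error.
- A projection phase starts with the $V_k$-component near $\pm h_kq_k$ and does not increase its norm.

With sufficiently accurate phases, $|v_k|\le2h_k$ throughout, so $|w_k|\le2$. Moreover,
$$w_2=v_2-\sum_{k\ge3}w_k,\qquad w_1=v_1-\sum_{k\ge2}v_k.$$
Thus the trajectory stays in a ball of radius $D=5N$.

The objective is $6N$-smooth. Replace it by $F(Dw)/(6ND^2)$ and divide the trajectory by $D$. The new objective is $1$-smooth, the rates are at most $1/4$, and the errors are at most $\varepsilon$. The accumulation is at least
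$$\frac{h_N^2}{48ND^2}\ge cN^{-3}\varepsilon^{8/2^N}.\qquad\square$$

Consequently, as $\delta\to0$, keeping the accumulation below $\delta$ takes $\Theta(2^N\log(1/\delta))$ bits of gradient precision.

### 4.5. Theorem 4: Safe Regimes

**Theorem 4 (Safe Regimes).** Assume A1–A2.

(i) *Mean-field coupling.* Let
$$F(w)=\sum_if_i(w_i)+N\,G\Big(\frac1N\sum_iP_iw_i\Big),$$
where the $f_i$ are smooth and convex, $\|P_i\|\le1$, and $G$ is convex and $M$-smooth. Then
$$\operatorname{Acc}\le\frac{2N\varepsilon^2}{a^2\mu}\,e^{4M/(a^2\mu)}.$$

(ii) *Bounded modulation.* A plain trajectory with all rates in $[\eta/R,\eta]$, where $0<\eta\le1/(2L)$, satisfies
$$\operatorname{Acc}\le NR\varepsilon^2/(2\mu).$$
For $1\le R\le N$, this is sharp up to a factor depending only on $\kappa$.

(iii) *Constant rates.* For a quadratic with scalar learners, a plain trajectory that starts at the minimizer and has time-independent rates satisfies $\operatorname{Acc}\le N^2\varepsilon^2/(2\mu)$.

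*Proof.*

**Part (i).** Let $w_i=v_i$, and let $z$ be the difference of $\nabla G$ at the two averages. Then $\nabla_iF(w)-\nabla_iF(v)=P_i^\top z$, while $D_F(w,v)\ge N\|z\|^2/(2M)$ by (2). Hence $\ell\le M/N$, and (6) applies.

**Part (ii).** By smoothness, one step changes $F$ by at most
$$\tfrac12\sum_i\eta_i\big(\|e_i\|^2-\|\nabla_iF\|^2\big).$$
So $X=F-\min F$ satisfies $X(t+1)\le(1-\eta\mu/R)X(t)+\eta N\varepsilon^2/2$. This standard estimate gives the upper bound.

For sharpness, let $\rho=(\kappa-1)/(\kappa+1)$. If $\rho R<8$, uncoupled learners suffice. Otherwise let $n$ be the largest power of two not exceeding $\rho R/8$. With $U$ as in Lemma 4, take $2n$ scalar learners and
$$F(x,y)=\tfrac12\|x\|^2+\rho\langle x,Uy\rangle+\tfrac12\|y\|^2 .$$
Run all $x$-learners at rate $\eta=1/4$. In the coordinates $\tilde x=U^\top x$, the dynamics splits into pairs $(\tilde x_j,y_j)$.

Start at zero. At step $2j-1$, give the $x$-learners the error vector equal to $-\varepsilon\sqrt n$ times column $j$ of $U$. This sets $\tilde x_j$ to $s=\eta\varepsilon\sqrt n$. At step $2j$, run $y_j$ at rate $\eta$, which sets $y_j=-\eta\rho s$. All other errors are zero, and all other $y$-rates are $\eta/R$.

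Error-free steps do not increase $\max(|\tilde x_j|,|y_j|)$. By step $2n$, each $y_j$ has therefore moved by at most a further $4n\eta s/R\le\eta\rho s/2$. Hence $F\ge c_\kappa n^2\varepsilon^2$. Taking $\lfloor N/(2n)\rfloor$ disjoint copies gives accumulation at least $c'_\kappa NR\varepsilon^2$.

**Part (iii).** Let $A$ be the Hessian. Put $v=A^{1/2}(w-w^*)$ and $Q=A^{1/2}\operatorname{diag}(\eta_i)A^{1/2}$. Then
$$v(t+1)=(I-Q)v(t)-QA^{-1/2}e(t),\qquad0\preceq Q\preceq I.$$
In an eigenbasis of $Q$, each coordinate is repeatedly averaged with a number of modulus at most $\varepsilon\sqrt{N/\mu}$. So $\frac12\|v\|^2\le N^2\varepsilon^2/(2\mu)$. $\square$

## 5. Numerical Illustrations

### 5.1. Three Swarm Sizes

Take the layered amplifier with $\kappa=100$ and $n=4$, started at its minimizer. The table evaluates (8) and Theorem 4 for the normalized accumulation $\mu\operatorname{Acc}/\varepsilon^2$.

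| Rate schedule | $N=30$ | $N=100$ | $N=300$ |
|---|---|---|---|
| Modulation range $R=10$ | $\le150$ | $\le500$ | $\le1500$ |
| Any constant rates | $\le450$ | $\le5000$ | $\le45000$ |
| Worst unrestricted modulation | $\ge24$ | $\ge1.2\times10^9$ | $\ge2.9\times10^{30}$ |

Separating the timescales by any fixed amounts has only a polynomial cost. The exponential cost arises when the rates change over time.

### 5.2. Unbounded Growth Without Convexity

The following example adapts Powell's cycle [17]. Let
$$F=-(w_1w_2+w_2w_3+w_3w_1),\qquad u_k=(-1)^kk\varepsilon/2.$$
Suppose the three learners hold $u_k,u_{k+1},u_{k+2}$. The holder of $u_k$ has a partial derivative of modulus $\varepsilon/2$, independent of its own variable. Errors of size $\varepsilon$ can therefore move it to $u_{k+3}$, in arbitrarily small steps. At the successive states,
$$F=\tfrac{\varepsilon^2}4(k^2+2k+2)\to\infty .$$
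Without convexity, three learners can thus accumulate unbounded loss from arbitrarily small errors.

## 6. Discussion

### 6.1. Relation to the Tri-Hierarchical Model

Suppose each level has its own smooth objective, strongly convex in its own parameters, with gradient Lipschitz in the parameters of lower levels. Suppose upper levels act downward only through rates, matrices and bounded perturbations, as in C1. Theorem 1 bounds the lowest level. Its deviation is a bounded gradient error for the next level, and so on. The whole hierarchy is therefore bounded for all time, however the modulation signal is generated.

The lower bounds also occur in Hebbian systems. Take centered inputs with covariance $\Sigma$ and one shared linear postsynaptic signal. With Hebbian coefficient $\alpha>0$ and decay $\delta<0$, the averaged rule of [1] is modulated gradient descent on
$$\tfrac12w^\top(|\delta|I-\alpha\Sigma)w.$$
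Every positive definite quadratic has this form for suitable $\delta$ and $\Sigma$.

### 6.2. Practical Significance

Smaller steps slow the ratchet but do not lower the height it reaches, since Lemma 3 works at any positive rate. Theorem 4 gives two effective remedies: bound the ratio between rates, or couple agents only through an average. Either makes the accumulated loss per learner independent of swarm size.

### 6.3. Limitations

1. The lower bounds use worst-case errors and schedules. They do not describe typical runs.
2. For fixed $N$ and general objectives, the exponent of $\kappa$ lies between $N-2$ and $N-1$. We determine it exactly only for quadratics with scalar learners.
3. Communication delays, constraint projections and conflicting objectives within one level are not covered.

## 7. Conclusions

For smooth strongly convex objectives, bounded errors cause only bounded loss under every rate schedule. The worst-case loss is exponential in the number of learners. Without strong convexity, the required number of bits of precision is itself exponential in that number. Without convexity, three learners already admit unbounded accumulation.
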